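# How Many Domains Make Training Optimality Sufficient? A Sharp Threshold for Domain Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Vuong et al. (2025) show that a hypothesis optimal on the training domains is optimal on all domains if its representation is invariant, if the training domains cover the latent space, or if it stays optimal under every invariance-preserving transformation. We replace these sub-conditions by a necessary and sufficient condition and determine how many training domains it requires. Let $d$ be the domain shattering dimension of Dwork, Hu and Shao (2025). With $(1+o(1))\frac d\gamma\ln\frac1\gamma$ random domains, every training-optimal hypothesis generalizes to all but a $\gamma$ fraction of domains. With $(1-o(1))\frac d\gamma\ln\frac1\gamma$ domains no algorithm does, even in the causal model of Vuong et al. This closes the log-squared gap left by Dwork, Hu and Shao from both sides, including the leading constant. It also gives global optimality under weaker forms of the three sub-conditions. Finally, we determine up to a factor $\ln(1/\eta)$ how much an ensemble can gain from an extra tolerance $\eta$ on the test risk.

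## 1. Introduction

Domain generalization (DG) asks for a predictor that is trained on a few distributions and works on others. Existing guarantees fall into three families.

*Structural conditions* describe when optimality transfers to every domain. The main theorem of Vuong et al. (2025, Theorem 3.2) collects three: an invariant representation, full coverage of the latent factors, and access to all invariance-preserving transformations. Related conditions appear in Ahuja et al. (2021) and Wang and Veitch (2022). Vuong et al. point out that such conditions cannot be verified with limited domains. Their theorem gives no guarantee when a condition holds only in part.

*Model-specific counts* bound the number of domains needed in particular latent Gaussian models (Rosenfeld et al., 2021; Chen et al., 2022).

*Combinatorial bounds* apply to any hypothesis class. The best we know is due to Dwork, Hu and Shao (2025). After $K$ random domains, a hypothesis that does well on all of them fails on an $O((d\log^2K+\log(1/\delta))/K)$ fraction of domains, with probability $1-\delta$. Their lower bound is smaller by a factor $\log^2K$.

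The squared logarithm comes from replacing a partial concept class by a total one, a step that can require superpolynomially many concepts (Alon et al., 2022). A squared logarithm also appears in bounds for regression interpolators (Høgsgaard et al., 2026), and it is essentially unavoidable in related covering numbers (Aiyer et al., 2026). Alon et al. (2026) use covers and chaining to study uniform convergence at the optimal scale. Our argument uses neither a total class nor a cover.

**Table 1.** Guarantees at fixed confidence.

| Result | Type | Statement |
|---|---|---|
| Vuong et al. | Sufficient | Complete coverage gives global optimality |
| Dwork, Hu and Shao | Sufficient | $O(\frac d\gamma\log^2\frac d\gamma)$ domains |
| Theorem 3.2 | Sufficient | $(1+o(1))\frac d\gamma\ln\frac1\gamma$ domains |
| Theorem 3.3 | Sufficient | Coverage with probability $\gamma$ gives global optimality |
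| Theorem 4.1 | Necessary | $(1-o(1))\frac d\gamma\ln\frac1\gamma$ domains, for every algorithm |

We make three contributions.

**1. Sufficiency with limited domains.** We prove an exponential moment bound for all training-optimal hypotheses at once. It removes a logarithm from the best previous bound and weakens each of the three sub-conditions (Section 3).

**2. Necessity for every algorithm.** We prove a lower bound with the same leading constant. It covers randomized algorithms whose output need not belong to the class (Section 4).

**3. The gain from ensembles.** With extra tolerance $\eta$, the logarithm can be replaced by roughly $1/\eta$, and no algorithm does substantially better (Section 5).

## 2. Preliminaries

### 2.1 The DG setting

Each domain $e\in\mathcal E$ is a distribution $\mathbb P^e$ on $\mathcal X\times\mathcal Y$, with $\mathcal Y$ finite. A hypothesis maps inputs to distributions on $\mathcal Y$. For a nonnegative loss $\ell$ and a class $\mathcal F$, put

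$$\mathcal L(f,\mathbb P^e)=\mathbb E_{\mathbb P^e}\ell(f(X),Y),\qquad r(f,e)=\mathcal L(f,\mathbb P^e)-\inf_{f'\in\mathcal F}\mathcal L(f',\mathbb P^e),$$

where the infimum is assumed finite. The globally optimal hypotheses form the set $\mathcal F^*=\{f\in\mathcal F:r(f,e)=0\text{ for all }e\}$.

Fix tolerances $0\le a\le b$. We say that $f$ **passes** $e$ if $r(f,e)\le a$, and **fails** $e$ if $r(f,e)>b$. It may do neither. Exact optimality is the case $a=b=0$.

Training domains $e_1,\dots,e_K$ are drawn independently from an unknown distribution $\mu$ on $\mathcal E$. The **failure rate** of $f$ is

$$p(f)=\mu\{e:f\text{ fails }e\}.$$

Let $\mathcal A\subseteq\mathcal F$ be the hypotheses an algorithm admits before seeing data. Let $\mathcal A_{tr}$ be those that pass every training domain. Guarantees for all of $\mathcal A_{tr}$ also cover any regularizer that selects from it.

**Conventions.** Like Vuong et al., we assume unlimited data within each domain. Suprema and selection rules are assumed measurable, and $\sup\emptyset=0$. We write $\Phi_d(K)=\sum_{j\le d}\binom Kj$, which is at most $(eK/d)^d$ for $K\ge d\ge1$.

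### 2.2 Assumptions on the data

In the causal model of Vuong et al., a domain determines the law of a causal factor $Z_c$ and an environmental factor $Z_e$. The label is drawn from a common conditional $\mathbb P(Y\mid Z_c)$. The input is $X=\psi(Z_c,Z_e,U_x)$, where $U_x$ is independent noise with the same law in every domain.

**Assumption 2.1** (Label-identifiability). Two causal factors that can generate the same input have the same label distribution.

**Assumption 2.2** (Causal support). The supports of $Z_c$ in the training domains cover $\mathcal Z_c$.

Under Assumption 2.1, all domains share a conditional $f^*(x)=\mathbb P(Y\mid X=x)$. We call a representation $g$ *invariant* if $g(\psi(z_c,z_e,u_x))$ depends only on $z_c$. Theorem 3.2 needs neither assumption, while our lower bounds satisfy both.

## 3. Necessity and Sufficiency with Limited Domains

### 3.1 The condition for generalization

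The following is the dimension of Dwork, Hu and Shao, stated for excess risk.

**Definition 3.1** (Domain shattering dimension). A class *shatters* a tuple of domains if every assignment of "pass" or "fail" to its entries is realized by a member of the class. The empty tuple is shattered exactly when the class is nonempty. The dimension $d$ of $\mathcal A$ is the supremum of the lengths of shattered tuples.

**Theorem 3.2** (Necessary and sufficient condition). *Let $\gamma,\delta,\varepsilon\in(0,1)$ and $K\ge1$.*

1. *(Sufficiency.) If $d<\infty$, then for every $\mu$,*
$$\mathbb E\sup_{f\in\mathcal A_{tr}}(1+p(f))^K\le\Phi_d(K).\tag{1}$$
*In particular, with probability at least $1-\delta$, every $f\in\mathcal A_{tr}$ has $p(f)<\gamma$, provided that*
$$K\ge\frac{1+\gamma}{(1-\varepsilon)\gamma}\Big(d\ln\frac1{\varepsilon\gamma}+\ln\frac1\delta\Big).\tag{2}$$

2. *(Imperfect training.) Let $d<\infty$, fix $v\in[0,1]$, and put $\Delta=\frac1K\ln\frac{\Phi_d(K)}\delta$. With probability at least $1-\delta$, every $f\in\mathcal A$ that passes at least $(1-v)K$ training domains has $p(f)\le(\sqrt v+\sqrt{2\Delta})^2$.*

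3. *(Necessity.) If $d=\infty$, there is a $\mu$ under which, almost surely, some $f\in\mathcal A_{tr}$ has $p(f)>\gamma$.*

*(Proof in Appendix A.2.)*

Thus training optimality guarantees generalization, uniformly over $\mu$, exactly when $d$ is finite. That finite $d$ suffices is due to Dwork, Hu and Shao, and part 3 is elementary. The improvement is the rate in parts 1 and 2.

The proof uses only that passing and failing exclude each other. It therefore applies to their definitions, where passing means error below $\tau-\alpha$ and failing means error above $\tau$. Their min-max ERM passes every training domain, so its guarantee improves as follows for $K\ge d\ge1$:

$$O\Big(\frac{d\log^2K+\log(1/\delta)}K\Big)\quad\text{becomes}\quad\frac{2d\ln(eK/d)+2\ln(1/\delta)}K.$$

When $a=b$, every domain is passed or failed. A bound of this order is then the classical $\varepsilon$-net theorem (Haussler and Welzl, 1987; Blumer et al., 1989), whose leading constant is due to Komlós et al. (1992). Theorem 3.2 shows that the gap between $a$ and $b$ costs nothing in this bound, although it can make $d$ much smaller.

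### 3.2 Weakening the three sub-conditions

The next theorem concludes optimality on *every* domain. To pass from almost every input to every input, we assume some regularity:

- the spaces are separable metric spaces, and $\mathcal X$ is the range of $\psi$;
- $U_x$ has full support;
- $\psi$, $f^*$ and the members of $\mathcal A$ are continuous, which is automatic on discrete spaces.

**Theorem 3.3** (Global optimality from partial coverage). *Let Assumption 2.1 hold, with $f^*\in\mathcal F$, $a=b=0$, $d<\infty$, and a strictly proper loss such as cross-entropy. Suppose that one of the following holds for some $\gamma\in(0,1]$.*

1. *Every $f\in\mathcal A$ has the form $h\circ g$ with $g$ invariant, and each $z_c$ lies in $\operatorname{supp}\mathbb P^e(Z_c)$ with $\mu$-probability at least $\gamma$.*
2. *Each pair $(z_c,z_e)$ lies in $\operatorname{supp}\mathbb P^e(Z_c,Z_e)$ with $\mu$-probability at least $\gamma$.*
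3. *The domains are augmented domains $T\#\mathbb P$ with $f^*\circ T=f^*$, or mixtures of these, and each $x$ lies in $\operatorname{supp}\mathbb P^e(X)$ with $\mu$-probability at least $\gamma$.*

*Then, with probability at least $1-\Phi_d(K)(1+\gamma)^{-K}$, every $f\in\mathcal A_{tr}$ equals $f^*$ and so lies in $\mathcal F^*$. (Proof in Appendix A.3.)*

In this setting, the theorem of Vuong et al. is the case $\gamma=1$. Let $\mu$ be a point mass on a mixture of their training domains. Their third sub-condition serves to make the augmented supports cover $\mathcal X$, so in that case mix countably many augmented domains whose supports have dense union. A hypothesis optimal on the components is optimal on the mixture. A single domain has $d\le1$, and letting $K\to\infty$ gives their conclusion.

The extension is strict. Let $\mathcal Z_e=\mathbb N$, and let each domain include each value of $z_e$ independently with probability $\gamma<1$, paired with every $z_c$. Finitely many domains almost surely miss infinitely many values of $z_e$.

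Now take a linear softmax head with $q$ parameters on a fixed non-invariant representation, and suppose that parameter $\theta^*$ gives $f^*$. A parameter $\theta$ passes $e$ exactly when $\theta-\theta^*$ lies in a linear subspace $V_e$. A shattered tuple gives a strictly decreasing chain $\mathbb R^q\supsetneq V_{e_1}\supsetneq V_{e_1}\cap V_{e_2}\supsetneq\cdots$, so $d\le q$. Theorem 3.3 applies without invariance, full coverage or augmentation.

## 4. Understanding DG Algorithms via the Number of Domains

Can a better algorithm use fewer domains? We consider binary labels and the classification loss $\ell(f(x),y)=1-f(x)[y]$. Constant prediction achieves loss $1/2$, so we take $0<b<1/2$.

An *instance* is a pair $(\mathcal F,\mathcal E)$ known to the learner. Its dimension is that of $\mathcal A=\mathcal F$. A distribution $\mu$ is *realizable* if one $f\in\mathcal F$ passes $\mu$-almost every domain. A *learner* sees the $K$ training distributions in full and outputs any hypothesis $\hat f$, possibly at random.

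**Theorem 4.1** (Lower bound for every learner). *Fix $b\in(0,\frac12)$, $a\in[0,b]$ and $\varepsilon\in(0,\frac14)$. There is $\gamma_0>0$ with the following property. Whenever $\gamma\le\gamma_0$, $d\ge1$ and*

$$K\le(1-4\varepsilon)\frac d\gamma\ln\frac1\gamma,$$

*there is a finite instance of dimension at most $d$ on which every learner has $\Pr[p(\hat f)>\gamma]\ge1-\varepsilon$ for some realizable $\mu$. The domains in the support of $\mu$ come from one causal model satisfying Assumptions 2.1 and 2.2, and a member of $\mathcal F$ has zero loss on all of them. (Proof in Appendix A.5.)*

Coupon-collector arguments give such a logarithm for learners confined to the class (Auer and Ortner, 2007; Daniely and Shalev-Shwartz, 2014; Bousquet et al., 2020). In ordinary PAC learning, leaving the class removes it (Hanneke, 2016). We use the same collector argument, with a construction in which leaving the class does not help.

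Let $K^*(d,\gamma,\delta)$ be the least $K$ such that every instance of dimension at most $d$ has a learner with $\Pr[p(\hat f)\le\gamma]\ge1-\delta$ for all realizable $\mu$.

**Corollary 4.2** (Sharp threshold). *Fix $a,b$ as above. As $\gamma\to0$, uniformly in $d\ge1$ and $\delta\in(0,\frac12]$,*

$$(1-o(1))\frac{\max\{d\ln\frac1\gamma,\ \ln\frac1\delta\}}\gamma\le K^*(d,\gamma,\delta)\le(1+o(1))\frac{d\ln\frac1\gamma+\ln\frac1\delta}\gamma.$$

*For fixed $\delta$, therefore, $K^*=(1+o(1))\frac d\gamma\ln\frac1\gamma$. (Proof in Appendix A.5.)*

In our lower-bound instances, excess risk equals error. So the corollary also holds in the model of Dwork, Hu and Shao for $0<\alpha<\tau<\frac12$, taking realizability to mean error below $\tau-\alpha$.

When $\mathcal A$ contains a globally optimal hypothesis, pooled empirical risk minimization (ERM) returns a member of $\mathcal A_{tr}$. It therefore attains the threshold. No alignment or invariant-prediction method can improve this worst-case count, even by a constant factor. Any gain must come from further structure or a relaxed goal.

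## 5. Trading Tolerance for Domains with Ensembles

Vuong et al. argue informally that ensembles help DG. We quantify their benefit when the test tolerance is relaxed from $b$ to $b+\eta$.

Fix a deterministic rule that maps a sequence of domains to a member of $\mathcal A$ passing all of them, whenever one exists. Let $f_J$ be its output on $(e_i)_{i\in J}$, and set

$$\bar f=2^{-K}\sum_{J\subseteq[K]}f_J.$$

This is the averaged form of the binomial bagging of Hanneke and Shaeiri (2026). We follow their leave-one-out strategy and that of Montasser (2026). Our additions are the treatment of domains that are neither passed nor failed, and a nearly tight dependence on $\eta$.

**Theorem 5.1** (Tolerance trade-off). *Let $\eta\in(0,1)$ and $p_\eta(f)=\mu\{e:r(f,e)>b+\eta\}$.*

*(i) Suppose that $\ell$ takes values in $[0,1]$ and is convex in the prediction, and that some member of $\mathcal A$ passes $\mu$-almost every domain. Then*

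$$\mathbb E\,p_\eta(\bar f)\le\frac{6d\ln(3/\eta)}{\eta(K+1)}.$$

*(ii) In the setting of Section 4, let $b\le\frac25$. Let $D\ge16$ be an even integer with $D\le\min\{\frac b{12\eta},\log_2\frac Kd\}$. There is a finite instance of dimension at most $d$ on which every learner has, for some realizable $\mu$,*

$$\mathbb E\,p_\eta(\hat f)\ge\frac{dD}{50K}.$$

*(Proof in Appendix A.6.)*

Since $1+p\ge2^p$ on $[0,1]$, inequality (1) also gives expected failure rate at most $\log_2\Phi_d(K)/K$. For fixed $b\le\frac25$, small $\eta$ and large $K/d$, the optimal expected failure rate thus lies between constant multiples of

$$\frac dK\min\Big\{\frac1\eta,\ \ln\frac Kd\Big\}\qquad\text{and}\qquad\frac dK\min\Big\{\frac{\ln(1/\eta)}\eta,\ \ln\frac Kd\Big\}.$$

Any fixed extra tolerance removes the logarithm. An extra tolerance of order $1/\ln(K/d)$ does not.

## 6. Conclusion

Training optimality suffices for generalization exactly when the domain shattering dimension is finite. At fixed confidence, the worst-case number of domains is asymptotically $\frac d\gamma\ln\frac1\gamma$, both for arbitrary training-optimal hypotheses and for the best possible algorithm.

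These results assume independently drawn domains, and the lower bounds concern worst-case instances with $b>0$. Two gaps remain: a factor of at most two when $\ln\frac1\delta$ and $d\ln\frac1\gamma$ are comparable, and the factor $\ln(1/\eta)$ in Theorem 5.1.

## A. Theoretical Development

For $\mathcal B\subseteq\mathcal A$, let $\mathcal B_e^+$ be the members that pass $e$ and $\mathcal B_e^-$ the members that fail $e$.

### A.1 An exponential moment inequality

The counting step (4) below is the one in Pajor's lemma (1985). Alon et al. (2022) use it to turn partial classes into total ones. We apply it directly to an expected supremum.

**Lemma A.1.** *Let $\lambda\in(0,1]$, and let $\mu_1,\dots,\mu_K$ be distributions on $\mathcal E$. Let $\varphi_1,\dots,\varphi_K:\mathcal A\to[0,2]$ be independent random functions. Suppose that, for every $i$ and every bounded deterministic $G:\mathcal A\to[0,\infty)$,*

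$$\mathbb E\sup_{\mathcal A}\varphi_iG\le(1-\lambda)\sup_{\mathcal A}G+\lambda\int\Big(\sup_{\mathcal A_e^+}G+\sup_{\mathcal A_e^-}G\Big)d\mu_i(e).\tag{3}$$

*Then $\mathbb E\sup_{\mathcal A}\prod_{i\le K}\varphi_i\le\sum_{j\le d}\binom Kj\lambda^j$.*

*Proof.* Draw $e_i'\sim\mu_i$ independently. For $\mathcal B\subseteq\mathcal A$, define

$$V_k(\mathcal B)=\mathbb E\sup_{\mathcal B}\prod_{i\le k}\varphi_i,\qquad W_k(\mathcal B)=\sum_{I\subseteq[k]}\lambda^{|I|}\Pr[\mathcal B\text{ shatters }(e_i')_{i\in I}].$$

We prove $V_k(\mathcal B)\le W_k(\mathcal B)$ for all $\mathcal B$ by induction on $k$. For $k=0$, both sides equal $\mathbf 1[\mathcal B\ne\emptyset]$.

For $k\ge1$, condition on $\varphi_1,\dots,\varphi_{k-1}$ and apply (3) to $G=\mathbf 1_{\mathcal B}\prod_{i<k}\varphi_i$. Taking expectations and using the induction hypothesis gives

$$V_k(\mathcal B)\le(1-\lambda)W_{k-1}(\mathcal B)+\lambda\int\big(W_{k-1}(\mathcal B_e^+)+W_{k-1}(\mathcal B_e^-)\big)d\mu_k(e).$$

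If either subclass shatters a tuple $S$, then $\mathcal B$ shatters $S$. If both do, then $\mathcal B$ also shatters $(S,e)$. Writing $\mathrm{sh}$ for the indicator of shattering, we get

$$\mathrm{sh}(\mathcal B_e^+,S)+\mathrm{sh}(\mathcal B_e^-,S)\le\mathrm{sh}(\mathcal B,S)+\mathrm{sh}(\mathcal B,(S,e)).\tag{4}$$

Therefore

$$V_k(\mathcal B)\le W_{k-1}(\mathcal B)+\sum_{I\subseteq[k-1]}\lambda^{|I|+1}\Pr[\mathcal B\text{ shatters }(e_i')_{i\in I\cup\{k\}}]=W_k(\mathcal B).$$

Finally, the terms of $W_K(\mathcal A)$ with $|I|>d$ vanish. ∎

We will also use, for $t\in(0,1]$,

$$\sum_{j\le d}\binom Kj\lambda^j\le t^{-d}(1+t\lambda)^K.\tag{5}$$

### A.2 Proof of Theorem 3.2

Set

$$\varphi_i(f)=(1+\lambda p(f))\,(1-\lambda+\lambda\mathbf 1[f\text{ passes }e_i]).$$

The second factor is at most $1$, so

$$\varphi_i(f)\le1-\lambda+\lambda\mathbf 1[f\text{ passes }e_i]+\lambda\int\mathbf 1[f\text{ fails }e]\,d\mu(e).$$

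Multiply by $G(f)$ and bound each term by its supremum, taking the last supremum inside the integral. Averaging over $e_i$ gives (3) with $\mu_i=\mu$. By Lemma A.1,

$$\mathbb E\sup_{\mathcal A}\prod_{i\le K}\varphi_i\le\Phi_d(K).\tag{6}$$

*Part 1.* For $\lambda=1$, (6) is (1). Markov's inequality and (5) with $t=\varepsilon\gamma$ give

$$\Pr[\exists f\in\mathcal A_{tr}:p(f)\ge\gamma]\le\frac{\Phi_d(K)}{(1+\gamma)^K}\le(\varepsilon\gamma)^{-d}\exp\Big(-\frac{K(1-\varepsilon)\gamma}{1+\gamma}\Big).$$

Under (2), this is at most $\delta$.

*Part 2.* By (6), with probability at least $1-\delta$, we have $\prod_i\varphi_i(f)\le e^{K\Delta}$ for all $f$. If $v=0$, take $\lambda=1$ and use $\ln(1+p)\ge p/2$.

If $v>0$, choose $\lambda$ so that $s:=\lambda/(1-\lambda)=\sqrt{\Delta/(2v)}$. For $f$ as in the statement and $p=p(f)$,

$$\frac{\lambda p}{1+\lambda}\le\ln(1+\lambda p)\le\Delta+v\ln\frac1{1-\lambda}\le\Delta+vs.$$

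Hence $p\le(2+1/s)(\Delta+vs)=(\sqrt v+\sqrt{2\Delta})^2$.

*Part 3.* Let $\mu$ be uniform on a shattered set of $N>K/(1-\gamma)$ domains. Some $f$ passes the sampled domains and fails all the others. Its failure rate is at least $1-K/N>\gamma$. ∎

### A.3 Proof of Theorem 3.3

Every domain under consideration has conditional $f^*$. For augmented domains this follows from $f^*\circ T=f^*$. By strict properness, $f$ fails $e$ exactly when $\mathbb P^e(f\ne f^*)>0$.

Let $f\in\mathcal A$ differ from $f^*$ at $x=\psi(z_c,z_e,u_x)$. The set $\{f\ne f^*\}$ is open, and so is its preimage under $\psi$.

1. In case 1, membership in the preimage depends only on the causal factor. So $f$ fails every domain whose causal support contains $z_c$.
2. In case 2, the noise is independent and has full support. So $f$ fails every domain whose latent support contains $(z_c,z_e)$.
3. In case 3, $f$ fails every domain whose input support contains $x$.

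In each case $p(f)\ge\gamma$. Markov's inequality applied to (1) completes the proof. ∎

### A.4 The construction for the lower bounds

**Templates.** A *template* has finite sets of types $\mathcal I$, columns $\mathcal C$ and secrets $\mathcal J$. Each type $i$ has two distributions $\nu_i^0,\nu_i^1$ on $\mathcal C$ and a number $\beta_i>0$. For $w:\mathcal C\to\mathbb R$, put

$$Q_i(w)=\beta_i+\mathbb E_{\nu_i^0}w-\mathbb E_{\nu_i^1}w.$$

Each secret $j$ has a set $A_j\subset\mathcal I$ and a function $w_j:\mathcal C\to\{0,1\}$. We require that:

- $Q_i(w_j)=\mathbf 1[i\in A_j]$ for all $i,j$;
- the family $\{A_j\}$ has VC dimension one, and each type lies outside some $A_j$;
- $n=|\mathcal I\setminus A_j|$ does not depend on $j$;
- $\theta_i:=\frac12-\frac{\beta_i}6\ge b$ for all $i$.

Put $\rho_i=b/\theta_i\in[2b,1]$.

**Domains.** Let $R,U$ be large integers. A *key* is a pair $c=(i,t)\in\mathcal I\times[R]$, and its type is $i$. A *region* is a pair $(s,u)\in[d]\times[U]$, and its block is $s$. The inputs are two anchors $x_0,x_1$ and all tuples $(s,u,k,\omega)$ with $k\in\mathcal C$ and $\omega\in\{0,1,*\}^{\mathcal I\times[R]}$.

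In every domain, $Y$ is a uniform bit. One domain, $e_0$, has $X=x_Y$. The others are indexed by $(s,u,c)$, with $c$ of type $i$, and generate $X$ as follows:

- with probability $1-\rho_i$, set $X=x_Y$;
- otherwise set $X=(s,u,k,\omega)$, where $k\sim\nu_i^Y$, $\omega_c=Y$, and the other coordinates of $\omega$ are independent and uniform.

**Hypotheses.** Identify a hypothesis with its probability of predicting $1$. Let $\mathbf j\in\mathcal J^d$. Let $\kappa$ assign to each region $(s,u)$ a key with type outside $A_{j_s}$, which we call an *allowed* key. Define $f_{\mathbf j,\kappa}(x_y)=y$ and

$$f_{\mathbf j,\kappa}(s,u,k,\omega)=\begin{cases}\omega_{\kappa(s,u)}&\text{if }\omega_{\kappa(s,u)}\ne*,\\ w_{j_s}(k)&\text{otherwise.}\end{cases}$$

Let $\mathcal F$ consist of these functions. The function $f_{\mathbf j,\kappa}$ has zero loss on $e_0$ and on every $(s,u,\kappa(s,u))$. Each domain is of this form for some $(\mathbf j,\kappa)$, so excess risk equals loss.

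For any hypothesis $f$ and a fixed region $(s,u)$, let $\omega$ be uniform and define

$$F(k)=\mathbb E f(s,u,k,\omega),\qquad F_{c,y}(k)=\mathbb E[f(s,u,k,\omega)\mid\omega_c=y].$$

**Lemma A.2.** *(a) The instance has dimension at most $d$.*

*(b) Fix any hypothesis $f$, any region and any $\xi>0$. All but at most $|\mathcal C|/\xi^2$ keys $c=(i,t)$ satisfy*

$$r(f,(s,u,c))>b+\rho_i\big(Q_i(3F)/6-\xi\big).$$

*Proof.* Conditioned on $X$ not being an anchor, the loss on $(s,u,c)$ is

$$\tfrac12+\tfrac12\big(\mathbb E_{\nu_i^0}F_{c,0}-\mathbb E_{\nu_i^1}F_{c,1}\big).\tag{7}$$

Replacing both $F_{c,y}$ by $F$ turns (7) into $\theta_i+Q_i(3F)/6$.

(a) For $f=f_{\mathbf j,\kappa}$ and $c\ne\kappa(s,u)$, independence gives $F_{c,y}=F=(1+w_{j_s})/3$. Adding a constant to $w$ does not change $Q_i(w)$. The total loss is therefore $b+\rho_i\mathbf 1[i\in A_{j_s}]/6$. For $c=\kappa(s,u)$, the loss is zero and $i\notin A_{j_s}$.

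So $f_{\mathbf j,\kappa}$ fails $(s,u,(i,t))$ exactly when $i\in A_{j_s}$. Since $\{A_j\}$ has VC dimension one, a shattered tuple has at most one domain in each block. It cannot contain $e_0$, which no member of $\mathcal F$ fails.

(b) The coordinates of $\omega$ are independent. For each $k$, Bessel's inequality gives

$$\sum_c\operatorname{Var}\big(\mathbb E[f(s,u,k,\omega)\mid\omega_c]\big)\le\operatorname{Var}f(s,u,k,\omega)\le\tfrac14.$$

A key with $|F_{c,y}(k)-F(k)|\ge\xi$ for some $y$ contributes at least $\xi^2/3$. Summing over $k$, at most $|\mathcal C|/\xi^2$ keys have such a deviation. For every other key, (7) exceeds $\theta_i+Q_i(3F)/6-\xi$. Multiply by $\rho_i$ and use that the loss on anchors is nonnegative. ∎

**Distributions over domains.** Fix $\pi\in(0,1]$. The distribution $\mu_{\mathbf j,\kappa}$ returns $e_0$ with probability $1-\pi$. Otherwise it returns $(s,u,\kappa(s,u))$ for a uniform region. It is realized with zero loss by $f_{\mathbf j,\kappa}$.

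Its domains come from one causal model. Take $Z_c=Y$, let $Z_e$ name the region or $e_0$, and let $U_x$ supply the remaining randomness. Since $f_{\mathbf j,\kappa}(X)=Z_c$, Assumption 2.1 holds. Each domain has both values of $Z_c$, so Assumption 2.2 holds.

Let $\bar\mu_{\mathbf j}$ be defined in the same way, but with a fresh uniform allowed key at each draw. Under $\bar\mu_{\mathbf j}$, each pair of a block $s$ and a type outside $A_{j_s}$ has mass

$$\sigma=\pi/(dn).$$

The *ideal experiment* samples from $\bar\mu_{\mathbf j}$. The *real experiment* first draws $\kappa$ uniformly and then samples from $\mu_{\mathbf j,\kappa}$.

**Lemma A.3.** *Fix $\mathbf j$, a learner and a threshold. Let $B$ and $B'$ be the sets of domains on which the output's loss exceeds the threshold in the ideal and real experiments, respectively. The experiments can be coupled so that*

$$\mathbb E\,|\mu_{\mathbf j,\kappa}(B')-\bar\mu_{\mathbf j}(B)|\le(K^2+K)/U+U^{-1/2}.$$

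*Proof.* Run the ideal experiment. On each visited region, let $\kappa$ be the first key seen there. Draw its other values independently and uniformly among allowed keys. Then $\kappa$ is uniform and independent of the sequence of regions. Using that sequence with the keys of $\kappa$ produces the real experiment.

Give the learner the same random seed in both experiments. Then $B=B'$ unless a region repeats, which has probability at most $K^2/U$.

Now condition on the ideal sample and output. The difference $\mu_{\mathbf j,\kappa}(B)-\bar\mu_{\mathbf j}(B)$ is $\pi/(dU)$ times a sum of $dU$ terms in $[-1,1]$, one per region. At most $K$ of them come from visited regions. The others are independent and centered. The expected absolute difference is thus at most $K/U+U^{-1/2}$. ∎

### A.5 Proofs of Theorem 4.1 and Corollary 4.2

*Step 1: The template.* Let $n=\lfloor(1-2\varepsilon)/\gamma\rfloor$, $m=n+1$ and $\mathcal I=\mathcal C=\mathcal J=[m]$. Take $A_j=\{j\}$, $w_j=\mathbf 1_{\{j\}}$ and $\beta_i=1/m$. Let $\nu_i^0$ be the point mass at $i$, and let $\nu_i^1$ be uniform. For small $\gamma$, all template requirements hold. Moreover, $\sum_iQ_i(w)=1$ for every $w$.

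Set $\pi=1$ and $\xi=1/(6m)$. Choose $R$ so that $|\mathcal C|/(\xi^2R)\le\varepsilon/2$.

*Step 2: Every output gives up a type in each region.* Draw $\mathbf j$ uniformly and run the ideal experiment with threshold $b$. In each region, let $i(s,u)$ be the first type with $Q_i(3F)\ge1/m$, where $F$ is computed from $\hat f$. By Lemma A.2(b), $\hat f$ fails at least a $1-\varepsilon/2$ fraction of the domains with this region and type.

Let $H$ be the fraction of regions with $i(s,u)=j_s$. In every other region, the type $i(s,u)$ has conditional probability $1/n$. Thus

$$\bar\mu_{\mathbf j}(B)\ge(1-H)(1-\varepsilon/2)/n.\tag{8}$$

*Step 3: The secret stays hidden.* Let $N_s$ be the set of types not observed in block $s$. All secrets compatible with the sample have equal likelihood. So, given the sample and the learner's seed, $j_s$ is uniform on $N_s$. It follows that $\mathbb EH\le\mathbb E[1/|N_1|]$.

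Write $|N_1|=1+M$, where $M$ counts the unobserved allowed types. For $\gamma$ small in terms of $\varepsilon$, the bound on $K$ gives

$$K\le(1-\varepsilon)d(n-1)\ln n\le(1-\varepsilon)(dn-1)\ln n.$$

Hence

$$\Lambda:=\mathbb EM=n\Big(1-\frac1{dn}\Big)^K\ge ne^{-K/(dn-1)}\ge n^\varepsilon.$$

Given $\mathbf j$, the indicators summed in $M$ are pairwise negatively correlated, because $(1-2\sigma)^K\le(1-\sigma)^{2K}$. So $\operatorname{Var}M\le\Lambda$, and Chebyshev's inequality gives

$$\mathbb EH\le\Pr[M\le\Lambda/2]+2/\Lambda\le6/\Lambda\le6n^{-\varepsilon}.$$

*Step 4: Return to the real experiment.* For small $\gamma$, Markov's inequality gives $H<\varepsilon$ with probability at least $1-\varepsilon/2$. On this event, (8) yields

$$\bar\mu_{\mathbf j}(B)\ge\frac{(1-\varepsilon)(1-\varepsilon/2)}{1-2\varepsilon}\,\gamma\ge(1+\varepsilon/2)\gamma.$$

Choose $U$ so that the bound in Lemma A.3 is at most $\varepsilon^2\gamma/4$. This choice does not depend on the learner. The real and ideal failure rates then differ by less than $\varepsilon\gamma/2$ with probability at least $1-\varepsilon/2$.

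So $\Pr[p(\hat f)>\gamma]\ge1-\varepsilon$ on average over $(\mathbf j,\kappa)$, and hence for some $(\mathbf j,\kappa)$. This proves Theorem 4.1. ∎

*Proof of Corollary 4.2.* For the upper bound, output any member of $\mathcal A_{tr}$ and use (2) with $\varepsilon=1/\ln(1/\gamma)$. Theorem 4.1 gives the first term of the lower bound.

For the second term, take four inputs $x_0,x_1,z_0,z_1$ and a uniform bit $Y$. Define domains $e_0,e_+,e_-$ by $X=x_Y$, $X=z_Y$ and $X=z_{1-Y}$, respectively. Let $\mathcal F=\{f_+,f_-\}$, where $f_\pm$ has zero loss on $e_0$ and $e_\pm$. This instance has dimension one.

The losses of any hypothesis on $e_+$ and $e_-$ sum to $1$, so it fails at least one of them. Let $\mu_\pm$ put mass $\gamma'>\gamma$ on $e_\pm$ and the rest on $e_0$. With probability $(1-\gamma')^K$ the learner sees only $e_0$, and its output then does not depend on the sign. For one sign, therefore,

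$$\Pr[p(\hat f)>\gamma]\ge\tfrac12(1-\gamma')^K.$$

Letting $\gamma'\downarrow\gamma$ gives $K^*\ge\frac{1-\gamma}\gamma\ln\frac1{2\delta}$. Since $\ln2=o(d\ln\frac1\gamma)$, the corollary follows. ∎

### A.6 Proof of Theorem 5.1

**Part (i).** Let $q(e)$ be the fraction of sets $J\subseteq[K]$ for which $f_J$ fails $e$. Convexity and $r\le1$ give $r(\bar f,e)\le b+q(e)$.

Draw $K+1$ domains. Let $q_i$ be the fraction of sets $J\subseteq[K+1]\setminus\{i\}$ for which $f_J$ fails $e_i$. Put $S=\{i:q_i>\eta\}$ and $N=|S|$. By exchangeability,

$$\mathbb E\,p_\eta(\bar f)\le\mathbb EN/(K+1).$$

Fix the domains and draw $J\subseteq[K+1]$ uniformly. Let $Z$ count the indices $i\in S$ for which $f_J$ fails $e_i$. Since $f_J$ passes its own training domains, $\mathbb EZ=\sum_{i\in S}q_i/2\ge\eta N/2$.

For $i\in S$, define

$$\varphi_i(f)=\begin{cases}\mathbf 1[f\text{ passes }e_i]&\text{if }i\in J,\\ 1+\mathbf 1[f\text{ fails }e_i]&\text{if }i\notin J.\end{cases}$$

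These functions are independent. They satisfy (3) with $\lambda=\frac12$ and $\mu_i$ the point mass at $e_i$. Also $\prod_{i\in S}\varphi_i(f_J)=2^Z$. Jensen's inequality, Lemma A.1 and (5) with $t=\eta/3$ give

$$2^{\eta N/2}\le\mathbb E\,2^Z\le(3/\eta)^de^{\eta N/6}.$$

Since $\frac{\ln2}2-\frac16>\frac16$, we obtain $N\le6d\ln(3/\eta)/\eta$. ∎

**Part (ii).** We hide a path in a tree, an idea familiar from the detection problem of Arias-Castro et al. (2008).

*Step 1: The template.* Take a complete binary tree of depth $D$. Columns are nodes, types are non-root nodes, and secrets are leaves. Let $A_j$ be the non-root nodes on the path to $j$, and let $w_j=\mathbf 1_{A_j}$.

At the root, set $\beta=1$ and let $\nu^0=\nu^1$ be the point mass at the root. For a node $i$ with parent $i^\uparrow$ and sibling $i'$, set

$$\nu_i^0=\tfrac12(\nu_{i^\uparrow}^0+\delta_i),\qquad\nu_i^1=\tfrac12(\nu_{i^\uparrow}^1+\delta_{i'}),\qquad\beta_i=\tfrac12\beta_{i^\uparrow},$$

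where $\delta_i$ is the point mass at $i$. Then

$$Q_{\rm root}=1,\qquad Q_i(w)=\tfrac12\big(Q_{i^\uparrow}(w)+w(i)-w(i')\big),\qquad Q_i+Q_{i'}=Q_{i^\uparrow}.$$

Induction on depth gives $Q_i(w_j)=\mathbf 1[i\in A_j]$. The paths have VC dimension one: no path contains two incomparable nodes, and a path containing a node contains its ancestors. Also $\theta_i\ge\frac5{12}>b$. So this is a template.

Set $\sigma=1/(10K)$ and $\xi=1/(24D)$. Then $\pi=\sigma dn\le1$, because $n\le2^{D+1}\le2K/d$.

*Step 2: Every output gives up $D$ types in each region.* Fix a region and evaluate each $Q_i$ at $3F$. Grow a subtree from the root by adding, $D$ times, the frontier node with largest $Q_i$.

After $h<D$ additions, no leaf has been added. The frontier therefore has $h+2\le2D$ nodes, whose values sum to $1$. So the set $T(s,u)$ of added nodes consists of $D$ types with $Q_i\ge1/(2D)$, and it contains all non-root ancestors of its members.

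Let $\zeta=|\mathcal C|/(\xi^2R)$. By Lemma A.2(b), for each type in $T(s,u)$, at least a $1-\zeta$ fraction of its keys give loss greater than

$$b+2b\Big(\frac1{12D}-\frac1{24D}\Big)=b+\frac b{12D}\ge b+\eta.$$

*Step 3: Many of these types are allowed.* Draw $\mathbf j$ uniformly and run the ideal experiment with threshold $b+\eta$. Fix a region $(s,u)$ and condition on the secrets of the other blocks. Let $i^\circ$ be the node of $A_{j_s}$ at depth $D/2$.

Add to $\bar\mu_{\mathbf j}$ mass $\sigma$ for each of the $D$ excluded types in block $s$, spread uniformly over regions and keys, and renormalize. The resulting distribution $\mu^\circ$ does not depend on $j_s$, and $\bar\mu_{\mathbf j}\le(1+\sigma D)\mu^\circ$.

Under sampling from $\mu^\circ$, the node $i^\circ$ is uniform among $2^{D/2}$ nodes and independent of $T(s,u)$. Changing measure back gives

$$\Pr[i^\circ\in T(s,u)]\le(1+\sigma D)^KD\,2^{-D/2}\le De^{D/10}2^{-D/2}\le\tfrac12,$$

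where the last inequality uses $D\ge16$. If $i^\circ\notin T(s,u)$, then fewer than $D/2$ members of $T(s,u)$ lie in $A_{j_s}$. Hence $\mathbb E|T(s,u)\setminus A_{j_s}|\ge D/4$.

*Step 4: Return to the real experiment.* Each pair of a region and an allowed type has mass $\sigma/U$. Summing over the $dU$ regions gives

$$\mathbb E\,\bar\mu_{\mathbf j}(B)\ge(1-\zeta)\,d\sigma\,\frac D4=(1-\zeta)\frac{dD}{40K}.$$

For large $R$ and $U$, Lemma A.3 shows that the real expected failure rate, averaged over $(\mathbf j,\kappa)$, is at least $dD/(50K)$. Some $(\mathbf j,\kappa)$ attains at least this average. ∎
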